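\documentclass[a4paper,10pt]{article}

\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Phase Transition for Variable Importance in Quantile Regression Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The importance of a group of covariates for a conditional quantile can be estimated by comparing the pinball losses of two Quantile Regression Forests (QRF). Nakamura and Shiraishi found that this estimator has a phase transition in the subsample size $s\asymp n^\beta$: it is asymptotically normal for $\beta<1/2$, while for $\beta>1/2$ its error, multiplied by $n/s$, tends to an explicit constant. We give a short proof. We first write the excess risk of a forest as a weighted area of the region where its estimated distribution function lies on the wrong side of the quantile level. We then compute the mean and variance of this area by dominated convergence. One expansion results, covering both regimes and the boundary between them. The probabilistic tools are Hoeffding's decomposition, Hoeffding's inequality and the Lindeberg--Feller theorem. The response needs only a first moment, and the splits may depend on the responses.
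\end{abstract}

\section{Introduction}

Conditional quantiles describe how covariates affect the spread and the tails of a response. Quantile Regression Forests (QRF), proposed by \citet{Meinshausen2006}, estimate them by using a random forest \citep{Breiman2001} to weight the observations. For honest trees grown on subsamples, a pointwise distribution theory was developed by \citet{Wager2018} and \citet{Athey2019}.

To judge which covariates matter, one can refit the forest without them and record the increase in loss on held-out data. \citet{Williamson2023} showed that such estimators are asymptotically normal when the fitted functions converge faster than $n^{-1/4}$. At slower rates the excess risks of the two fits govern the error; see also \citet{Paillard2026}.

For QRF with subsample size $s\asymp n^\beta$, \citet{NS2025}, hereafter NS, located the change of behavior. Their main result (Theorems 3--5) describes two regimes for the error of the importance estimator:
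\begin{itemize}
\item If $\beta<1/2$, the error multiplied by $\sqrt n$ has a centered normal limit.
\item If $\beta>1/2$, the error multiplied by $n/s$ converges in probability to an explicit constant.
\end{itemize}
Their argument begins with the limit law of the quantile estimator at one point. That step uses the convexity lemma, a rate theorem for M-estimators, an expansion of the empirical loss by the identity of \citet{Knight1998}, the central limit theorem of \citet{Peng2022}, and an argmin theorem. The squared error must then be integrated over the covariates. This calls for uniform integrability, which NS assert, and for concentration over the training sample, which their law of large numbers over the evaluation sample does not provide. We know of no other proof.

In this paper, we prove the result in three steps, working with the forest's distribution function throughout.

First, we express the excess risk as an integral of indicators, each recording that the estimated distribution function is on the wrong side of the quantile level. At a fixed threshold this function is an average of \emph{bounded} tree outputs, so no M-estimation theory is needed.

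Second, we show that the indicators have Gaussian tail bounds, have explicit asymptotic means, and decorrelate at distinct covariate values. Dominated convergence then gives both the mean and the concentration of the excess risk.

Third, Chebyshev's inequality transfers this to the evaluation sample. The same expansion holds for all $\beta$, and the phase transition is a comparison of its two terms.

The ingredients have precedents. Integrating classification errors over thresholds to obtain the pinball regret is the reduction of \citet{Langford2006}; see \citet{Steinwart2011} for the excess risk formula. \citet{Hall2008} and \citet{Samworth2012} expand the regret of nearest neighbor classifiers by a normal approximation to the probability of a wrong sign. Inverting the distribution function is the classical route to sample quantiles \citep[Section 2.3]{Serfling1980}. The projection of an honest forest onto a sum of independent terms follows \citet{Wager2018}; \citet{Naf2023} apply it to conditional distributions, and \citet{Li2020} studies joint normality and decorrelation at several points. Our contribution is to combine these ideas into a direct proof.

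Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:forest} gives the excess risk of one forest, Section~\ref{sec:vi} deduces the phase transition, and Section~\ref{sec:discussion} compares the statement with that of NS. Appendices~\ref{app:averages} and~\ref{app:risk} complete the proof. Appendix~\ref{app:bias} explains how the undersmoothing hypothesis has to be read.

\section{Preliminaries and Definitions}\label{sec:prelim}

Let $Z=(X,Y)$ take values in $[0,1]^p\times\mathbb R$, and let $P$ be the law of $X$. Fix $\tau\in(0,1)$. The pinball loss is $\rho_\tau(u)=u(\tau-\one\{u<0\})$, and the risk of a function $g$ is $\mathcal R_\tau(g)=\E\rho_\tau(Y-g(X))$. We write $\Phi$ for the standard normal distribution function.

\subsection{Conditional Quantiles}

Let $F(y\mid x)$, $f(y\mid x)$ and $q(x)$ be the distribution function, density and $\tau$-quantile of $Y$ given $X=x$. Put $f_*(x)=f(q(x)\mid x)$.

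\begin{assumption}[Data Regularity]\label{ass:data}
The vector $X$ has a density and $\E|Y|<\infty$. There are constants $M,c_0>0$ such that $f\le M$, $f$ is $M$-Lipschitz in each of $y$ and $x$, and $f_*\ge c_0$.
\end{assumption}

By Scheff\'e's lemma, $F$ is jointly continuous. By Dini's theorem, its limits as $y\to\pm\infty$ are uniform in $x$. Hence $q$ is bounded.

\subsection{Variable Importance and Excess Risk}

For $S\subset\{1,\dots,p\}$, let $X_{-S}$ consist of the coordinates outside $S$. A subscript $-S$ marks an object defined from $(X_{-S},Y)$ in place of $(X,Y)$. Functions of $x_{-S}$ are also regarded as functions of $x$.

\begin{definition}[Variable Importance]
The importance of $S$ is $V_\tau(S)=\E v_\tau(S;Z)$, where
\[
v_\tau(S;Z)=\rho_\tau(Y-q_{-S}(X))-\rho_\tau(Y-q(X)).
\]
\end{definition}

The map $\theta\mapsto\rho_\tau(Y-\theta)$ is $1$-Lipschitz, with derivative $\one\{Y\le\theta\}-\tau$ for $\theta\ne Y$. Integrating the derivative and taking expectations gives, for bounded $g$,
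\begin{equation}\label{eq:excess}
\mathcal R_\tau(g)-\mathcal R_\tau(q)=\int\!\int_{q(x)}^{g(x)}\{F(y\mid x)-\tau\}\,dy\,P(dx).
\end{equation}

\section{Asymptotic Theory for the Excess Risk of a Forest}\label{sec:forest}

\subsection{The Forest Estimator}

The training sample $\mathcal D_n$ consists of independent copies $Z_1,\dots,Z_n$ of $Z$. A tree receives $s$ of them, say $Z_1,\dots,Z_s$, and an independent random seed $\xi$. It shuffles its inputs and divides them at random into a structure half and an estimation half $J$. It then partitions $[0,1]^p$ into leaves. If $L(x)$ is the leaf containing $x$, the tree's weights are
\[
W_i(x)=\frac{\one\{i\in J,\ X_i\in L(x)\}}{\#\{j\in J:X_j\in L(x)\}},\qquad 1\le i\le s.
\]
As in NS, the weights sum to one; that is, each leaf contains an estimation point.

The forest has $B$ trees, with independent seeds and independently drawn uniform $s$-subsets of $\mathcal D_n$. Let $K_{n,B}(x,X_i)$ be the average weight they give to observation $i$, and let $K_{n,\infty}(x,X_i)$ be its conditional mean given $\mathcal D_n$. Set
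\[
\hat F(y\mid x)=\sum_{i=1}^nK_{n,B}(x,X_i)\one\{Y_i\le y\}.
\]
The estimator $\hat q(x)$ is any measurable choice of minimizer of $\theta\mapsto\sum_iK_{n,B}(x,X_i)\rho_\tau(Y_i-\theta)$. Equivalently,
\begin{equation}\label{eq:quantile}
\hat F(\hat q(x)-\mid x)\le\tau\le\hat F(\hat q(x)\mid x).
\end{equation}

\subsection{Assumptions}

Throughout, $\delta=\sqrt{s/n}$.

\begin{assumption}[Honest Forest]\label{ass:forest}
The partition of a tree does not depend on the responses in its estimation half. Moreover, $s\asymp n^\beta$ with $0<\beta<1$, and $B\delta^2\to\infty$.
\end{assumption}

\begin{assumption}[Undersmoothing]\label{ass:under}
The leaves shrink, and the bias is negligible on the scale $\delta$:
\[
\epsilon_n:=\sup_x\E\diam L(x)\to0,\qquad
b_n:=\sup_x\bigl|\E\hat F(q(x)\mid x)-\tau\bigr|=o(\delta).
\]
\end{assumption}

NS use a single rate $\epsilon(s)=o(\delta)$ to bound both the diameter and the bias, which implies Assumption~\ref{ass:under}. We return to this point in Section~\ref{sec:under}.

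\subsection{Honesty and Variance Scaling}

We use honesty in one form only: \emph{$W_i(x)$ does not depend on $Y_i$}. For $i\in J$ this is the assumption, and otherwise $W_i(x)=0$. Define the deterministic quantities
\[
k_x(u)=\E[W_1(x)\mid X_1=u],\qquad \mu_x(du)=s\,k_x(u)P(du),\qquad \eta_n(x)=\int k_x\,d\mu_x .
\]
By honesty and symmetry, every bounded function $\phi$ satisfies
\begin{equation}\label{eq:mu}
\E\sum_{i=1}^sW_i(x)\phi(Z_i)=\int\E[\phi(Z)\mid X=u]\,\mu_x(du).
\end{equation}
Thus $\mu_x$ is a probability measure. Since $0\le k_x\le1$, we have $0<\eta_n\le1$. Since the weights are supported in $L(x)$,
\begin{equation}\label{eq:local}
\int\|u-x\|\,\mu_x(du)\le\epsilon_n .
\end{equation}

\begin{lemma}[Variance Scaling]\label{lem:eta}
Under Assumption~\ref{ass:forest}, for every $x$,
\[
\frac ns\sum_{i=1}^nK_{n,\infty}(x,X_i)^2-\eta_n(x)\xrightarrow{p}0 .
\]
\end{lemma}

\begin{proof}
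See Appendix~\ref{app:averages}.
\end{proof}

NS define their variance factor $\eta(x)$ as the probability limit of the first term. By the lemma, it exists exactly when $\eta_n(x)$ converges, and then $\eta(x)=\lim_n\eta_n(x)$. Working with $\eta_n$ lets us avoid assuming that the limit exists.

\subsection{Expansion of the Excess Risk}

\begin{theorem}[Excess Risk]\label{thm:risk}
Under Assumptions~\ref{ass:data}--\ref{ass:under}, $\int(\hat q-q)^2\,dP=O_p(s/n)$ and
\[
\frac ns\{\mathcal R_\tau(\hat q)-\mathcal R_\tau(q)\}
=\frac{\tau(1-\tau)}2\,\E\!\left[\frac{\eta_n(X)}{f_*(X)}\right]+o_p(1).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:risk}, where we compute the mean and variance of the integral \eqref{eq:excess} after discarding a negligible tail.
\end{proof}

\section{Asymptotic Analysis for Variable Importance}\label{sec:vi}

Train $\hat q$ and $\hat q_{-S}$ on $\mathcal D_n$ with the same subsample size $s$. Given an independent evaluation sample $Z_1',\dots,Z_n'$, define
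\[
\hat V_\tau(S)=\frac1n\sum_{i=1}^n\bigl\{\rho_\tau(Y_i'-\hat q_{-S}(X_i'))-\rho_\tau(Y_i'-\hat q(X_i'))\bigr\}.
\]
Let $\sigma_S^2=\Var v_\tau(S;Z)$, and put
\[
A_n=\frac1n\sum_{i=1}^nv_\tau(S;Z_i')-V_\tau(S),\qquad
C_n=\frac{\tau(1-\tau)}2\,\E\!\left[\frac{\eta_{n,-S}(X)}{f_{*,-S}(X)}-\frac{\eta_n(X)}{f_*(X)}\right].
\]
Whenever the variance factors $\eta$ and $\eta_{-S}$ are defined, Lemma~\ref{lem:eta} and bounded convergence show that $C_n$ tends to the constant of NS,
\[
C_\tau(S)=\frac{\tau(1-\tau)}2\,\E\!\left[\frac{\eta_{-S}(X)}{f_{*,-S}(X)}-\frac{\eta(X)}{f_*(X)}\right].
\]

\begin{theorem}[Phase Transition]\label{thm:main}
Let Assumptions~\ref{ass:data}--\ref{ass:under} hold for the full and the restricted model. Then
\begin{equation}\label{eq:main}
\hat V_\tau(S)-V_\tau(S)=A_n+\frac sn\{C_n+o_p(1)\}=O_p(n^{-1/2}+n^{\beta-1}).
\end{equation}
In particular:
\begin{enumerate}
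\item[(i)] If $\beta<1/2$, then $\sqrt n\{\hat V_\tau(S)-V_\tau(S)\}\xrightarrow{d}\mathcal N(0,\sigma_S^2)$.
\item[(ii)] If $\beta=1/2$, then $\sqrt n\{\hat V_\tau(S)-V_\tau(S)-(s/n)C_n\}\xrightarrow{d}\mathcal N(0,\sigma_S^2)$.
\item[(iii)] If $\beta>1/2$, then $(n/s)\{\hat V_\tau(S)-V_\tau(S)\}-C_n\xrightarrow{p}0$. Hence, whenever $C_\tau(S)$ is defined,
\[
\frac ns\{\hat V_\tau(S)-V_\tau(S)\}\xrightarrow{p}C_\tau(S).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\hat V_\tau(S)-V_\tau(S)=A_n+R_{n,-S}-R_n$, where
\[
R_n=\frac1n\sum_{i=1}^n\bigl\{\rho_\tau(Y_i'-\hat q(X_i'))-\rho_\tau(Y_i'-q(X_i'))\bigr\}.
\]
Given the trained forest, $R_n$ has mean $\mathcal R_\tau(\hat q)-\mathcal R_\tau(q)$. As the loss is $1$-Lipschitz, its conditional variance is at most $n^{-1}\int(\hat q-q)^2dP$. By Theorem~\ref{thm:risk}, this is $O_p(\delta^2/n)=O_p(\delta^4/s)$. Chebyshev's inequality gives
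\[
R_n=\mathcal R_\tau(\hat q)-\mathcal R_\tau(q)+o_p(\delta^2),
\]
and likewise for $R_{n,-S}$. Applying Theorem~\ref{thm:risk} to both forests proves the expansion in \eqref{eq:main}. Finally, $|C_n|\le1/(8c_0)$, and $\sqrt nA_n\xrightarrow{d}\mathcal N(0,\sigma_S^2)$ because $|v_\tau(S;Z)|\le\sup|q-q_{-S}|<\infty$. The remaining claims follow by comparing $s/n$ with $n^{-1/2}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Relation to the Original Statement}

The rate in \eqref{eq:main} and parts (i) and (iii) are Theorems 3, 4 and 5 of NS. Their Theorem 5 refers to five assumptions, although three are displayed. We take its hypotheses to include undersmoothing and $B\gg n/s$, which its proof uses through their Theorems 2 and 3.

Two details of the conclusions need adjustment. NS normalize (iii) by $n^{1-\beta}$. This agrees with $n/s$ when $s/n^\beta\to1$, while $s/n^\beta\to c$ multiplies their limit by $c$. Also, their Theorem 4 writes $\sigma_S^2$ as the variance of $\E[v_\tau(S;Z)\mid X]$. The correct variance is that of $v_\tau(S;Z)$, the variable averaged in their proof.

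\subsection{The Undersmoothing Condition}\label{sec:under}

NS pass from the leaf diameter to the bias by using that
\[
m(\theta,x)=\E[\rho_\tau(Y-\theta)\mid X=x]
\]
is Lipschitz in $x$. They infer this from the Lipschitz continuity of $f$, an inference that can fail for unbounded $Y$. The next proposition shows that Theorem~\ref{thm:main} covers their setting when $m$ has this property. It also shows that their Theorem 5 is false if undersmoothing is read as a condition on diameters alone and the property is dropped.

\begin{proposition}[Leaf Diameter and Bias]\label{prop:bias}
\leavevmode
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{ass:data} and~\ref{ass:forest} hold. If $m(0,\cdot)$ and $m(1,\cdot)$ are Lipschitz, as they are for bounded $Y$, then $b_n=O(\epsilon_n)$. Thus $\epsilon_n=o(\delta)$ implies Assumption~\ref{ass:under}.
\item[(ii)] There is an example with $\beta>1/2$ in which both models satisfy Assumptions~\ref{ass:data} and~\ref{ass:forest} and $\epsilon_n=o(\delta)$, but $(n/s)\{\hat V_\tau(S)-V_\tau(S)\}$ is not bounded in probability.
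\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

In the setting of (i), a diameter bound $\epsilon_n=O(s^{-a})$ gives the range $\beta>1/(1+2a)$. The range in Theorem 3 of NS corresponds to their exponent $a=1/(2\alpha p)$. Beyond their effect on $\epsilon_n$ and $b_n$, we need neither balanced splits nor randomly chosen split coordinates.

\subsection{Scope and Further Questions}

By part (ii) of Theorem~\ref{thm:main}, any estimator of $C_n$ with error $o_p(1)$ restores a centered normal limit at $\beta=1/2$. NS also propose a correction at the $\sqrt n$ scale for some $\beta>1/2$. That separate claim requires a rate for the $o_p(1)$ term in \eqref{eq:main}, and we do not address it.

\begin{thebibliography}{99}

\bibitem[Athey et~al.(2019)]{Athey2019}
S.~Athey, J.~Tibshirani, and S.~Wager. Generalized random forests. \emph{Annals of Statistics}, 47:1148--1178, 2019.

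\bibitem[Breiman(2001)]{Breiman2001}
L.~Breiman. Random forests. \emph{Machine Learning}, 45:5--32, 2001.

\bibitem[Hall et~al.(2008)]{Hall2008}
P.~Hall, B.~U. Park, and R.~J. Samworth. Choice of neighbor order in nearest-neighbor classification. \emph{Annals of Statistics}, 36:2135--2152, 2008.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Knight(1998)]{Knight1998}
K.~Knight. Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics}, 26:755--770, 1998.

\bibitem[Langford et~al.(2006)]{Langford2006}
J.~Langford, R.~Oliveira, and B.~Zadrozny. Predicting conditional quantiles via reduction to classification. In \emph{Uncertainty in Artificial Intelligence}, 2006. arXiv:1206.6860.

\bibitem[Li(2020)]{Li2020}
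K.~Li. Asymptotic normality for multivariate random forest estimators. arXiv:2012.03486, 2020.

\bibitem[Meinshausen(2006)]{Meinshausen2006}
N.~Meinshausen. Quantile regression forests. \emph{Journal of Machine Learning Research}, 7:983--999, 2006.

\bibitem[N\"af et~al.(2023)]{Naf2023}
J.~N\"af, C.~Emmenegger, P.~B\"uhlmann, and N.~Meinshausen. Confidence and uncertainty assessment for distributional random forests. arXiv:2302.05761, 2023.

\bibitem[Nakamura and Shiraishi(2025)]{NS2025}
T.~Nakamura and H.~Shiraishi. Asymptotic theory and phase transitions for variable importance in quantile regression forests. arXiv:2511.23212, 2025.

\bibitem[Paillard et~al.(2026)]{Paillard2026}
J.~Paillard, A.~Reyero Lobo, D.~A. Engemann, and B.~Thirion. Aggregate models, not explanations: improving feature importance estimation. arXiv:2602.11760, 2026.

\bibitem[Peng et~al.(2022)]{Peng2022}
W.~Peng, T.~Coleman, and L.~Mentch. Rates of convergence for random forests via generalized U-statistics. \emph{Electronic Journal of Statistics}, 16:232--292, 2022.

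\bibitem[Samworth(2012)]{Samworth2012}
R.~J. Samworth. Optimal weighted nearest neighbour classifiers. \emph{Annals of Statistics}, 40:2733--2763, 2012.

\bibitem[Serfling(1980)]{Serfling1980}
R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem[Steinwart and Christmann(2011)]{Steinwart2011}
I.~Steinwart and A.~Christmann. Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli}, 17:211--225, 2011.

\bibitem[van~der Vaart(1998)]{Vaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wager and Athey(2018)]{Wager2018}
S.~Wager and S.~Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{Journal of the American Statistical Association}, 113:1228--1242, 2018.

\bibitem[Williamson et~al.(2023)]{Williamson2023}
B.~D. Williamson, P.~B. Gilbert, N.~R. Simon, and M.~Carone. A general framework for inference on algorithm-agnostic variable importance. \emph{Journal of the American Statistical Association}, 118:1645--1658, 2023.

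\end{thebibliography}

\appendix

\section{Properties of Subsample Averages}\label{app:averages}

\subsection{Variance and Tail Bounds}

The following facts are standard.

\begin{lemma}[Subsample Averages]\label{lem:avg}
Let $h=h(Z_1,\dots,Z_s,\xi)$ be bounded, and suppose its conditional law given $Z_1,\dots,Z_s$ is symmetric in these arguments. Let $H$ be its average over the $B$ subsamples and seeds. Put $U=\E[H\mid\mathcal D_n]$ and $g(z)=\E[h\mid Z_1=z]-\E h$.
\begin{enumerate}
\item[(a)] We have $\E(H-U)^2\le B^{-1}\Var h$, $\Var U\le\delta^2\Var h$, and
\[
\E\Bigl(U-\E h-\delta^2\sum_{i=1}^ng(Z_i)\Bigr)^2\le\delta^4\Var h .
\]
\item[(b)] If $0\le h\le1$ and $B\delta^2\ge1$, then $\Prob(|H-\E H|\ge a\delta)\le4e^{-a^2/4}$ for all $a\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\mathcal D_n$, $H$ is an average of $B$ i.i.d.\ terms, which proves the first bound. Next, $U$ is the U-statistic with kernel $\E_\xi h$. The Hoeffding decomposition \citep[Section 11.4]{Vaart1998} writes $\E_\xi h-\E h$ as $\sum_A g_{|A|}(Z_A)$ over nonempty $A\subset\{1,\dots,s\}$. Here $g_1=g$, each term is centered, and terms with different index sets are orthogonal. Consequently,
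\[
U-\E h=\sum_{j=1}^s\frac{\binom sj}{\binom nj}\sum_{A\subset\{1,\dots,n\},\,|A|=j}g_j(Z_A),
\qquad \sum_{j=1}^s\binom sj\E g_j^2\le\Var h .
\]
Since $\binom sj/\binom nj\le\delta^{2j}$, the $j$th summand of $U-\E h$ has variance at most $\delta^{2j}\binom sj\E g_j^2$. Summing over $j\ge1$ and over $j\ge2$ proves (a).

By \citet[Section 5]{Hoeffding1963}, a U-statistic of order $s$ with kernel in $[0,1]$ satisfies $\Prob(|U-\E U|\ge w)\le2e^{-2\lfloor n/s\rfloor w^2}$. The case of order one, applied given $\mathcal D_n$, yields $\Prob(|H-U|\ge w)\le2e^{-2Bw^2}$. Take $w=a\delta/2$ and use $\lfloor n/s\rfloor\ge1/(2\delta^2)$ to obtain (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:eta}}

Write $K_{n,\infty}(x,X_i)=\delta^2U_i$, so that $U_i$ is the mean weight of observation $i$ over all seeds and all subsamples containing it. Given $Z_i$, this is a U-statistic of order $s-1$ in the other $n-1$ observations. Its conditional mean is $k_x(X_i)$ by honesty. Since $\E W_1(x)^2\le\E W_1(x)=1/s$, Lemma~\ref{lem:avg}(a) gives
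\[
\E\Bigl[\delta^2\sum_{i=1}^n\{U_i-k_x(X_i)\}^2\Bigr]\le s\cdot\frac{s-1}{n-1}\cdot\frac1s\to0 .
\]
The i.i.d.\ sum $\delta^2\sum_ik_x(X_i)^2$ has mean $\eta_n(x)\le1$ and variance at most $n\delta^4\E k_x(X)=\delta^2\to0$. By the triangle inequality in $\mathbb R^n$, we conclude that $\delta^2\sum_iU_i^2=\eta_n(x)+o_p(1)$. \qed

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

\subsection{Sign Errors}

For $t\ne0$, put $y=q(x)+t\delta$ and define
\[
G_n(x,t)=\frac{\hat F(y\mid x)-\tau}{\delta},\qquad
I_n(x,t)=\begin{cases}\one\{\hat q(x)>y\},&t>0,\\ \one\{\hat q(x)\le y\},&t<0.\end{cases}
\]
Thus $I_n$ records that $y$ lies between $q(x)$ and $\hat q(x)$. By \eqref{eq:quantile},
\begin{equation}\label{eq:sandwich}
\one\{tG_n(x,t)<0\}\le I_n(x,t)\le\one\{tG_n(x,t)\le0\}.
\end{equation}
Let $\sigma_n(x)^2=\tau(1-\tau)\eta_n(x)$ and $T=c_0/(4M\delta)$.

\begin{lemma}[Sign Errors]\label{lem:sign}
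Under Assumptions~\ref{ass:data}--\ref{ass:under}, the following hold.
\begin{enumerate}
\item[(a)] For all large $n$, all $x$ and all $0<|t|\le T$,
\[
\E I_n(x,t)\le\Psi(t):=4\exp\{-(c_0|t|/2-1)_+^2/4\}.
\]
\item[(b)] For fixed $x\ne x'$ and fixed $t,t'\ne0$,
\[
\E I_n(x,t)-\Phi\Bigl(-\frac{|t|f_*(x)}{\sigma_n(x)}\Bigr)\to0,\qquad
\Cov\bigl(I_n(x,t),I_n(x',t')\bigr)\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Mean and tail.}
By \eqref{eq:mu}, $\E\hat F(y\mid x)=\int F(y\mid u)\mu_x(du)$. By \eqref{eq:local}, its derivative in $y$ differs from $f_*(x)$ by at most $M(|y-q(x)|+\epsilon_n)$. Hence
\begin{equation}\label{eq:mean}
|\E G_n(x,t)-tf_*(x)|\le b_n/\delta+M|t|(|t|\delta+\epsilon_n).
\end{equation}
For large $n$ and $|t|\le T$, the right side is at most $1+c_0|t|/2$. Then $tG_n\le0$ forces $|G_n-\E G_n|\ge(c_0|t|/2-1)_+$. Part (a) follows from \eqref{eq:sandwich} and Lemma~\ref{lem:avg}(b).

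\medskip\noindent\textbf{Step 2: Projection.}
Fix $(x,t)$ and let $e(Z)=\one\{Y\le y\}-F(y\mid X)$. Then $\hat F(y\mid x)=H_1+H_2$, where $H_1$ and $H_2$ are the forest averages of
\[
h_1=\sum_{i=1}^sW_i(x)e(Z_i),\qquad h_2=\sum_{i=1}^sW_i(x)F(y\mid X_i).
\]
By Jensen's inequality, \eqref{eq:mu}, \eqref{eq:local} and the continuity of $F$,
\begin{equation}\label{eq:cont}
\Var h_2\le\E(h_2-\tau)^2\le\int\{F(y\mid u)-\tau\}^2\mu_x(du)\to0 .
\end{equation}
So $\Var H_2=o(\delta^2)$ by Lemma~\ref{lem:avg}(a). By honesty, the $i$th term of $h_1$ has mean zero given everything except $Y_i$. Therefore $\E h_1=0$ and $\E[h_1\mid Z_1]=k_x(X_1)e(Z_1)$. As $|h_1|\le1$, Lemma~\ref{lem:avg}(a) shows that $H_1$ equals $\delta^2\sum_ik_x(X_i)e(Z_i)$ up to $O_p(\delta^2+B^{-1/2})=o_p(\delta)$. Together with \eqref{eq:mean}, this gives
\begin{equation}\label{eq:linear}
G_n(x,t)=tf_*(x)+\sum_{i=1}^n\delta\,k_x(X_i)e(Z_i)+o_p(1).
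\end{equation}

\medskip\noindent\textbf{Step 3: Two points.}
The summands in \eqref{eq:linear} are i.i.d., centered, and bounded by $\delta\to0$. By \eqref{eq:cont}, their sum has variance
\[
\int k_x(u)F(y\mid u)\{1-F(y\mid u)\}\,\mu_x(du)=\sigma_n(x)^2+o(1).
\]
Its covariance with the corresponding sum at $(x',t')$ is at most $s\int k_xk_{x'}\,dP$ in absolute value. This tends to zero, since $k_x,k_{x'}\le1$ and the triangle inequality give
\[
\|x-x'\|\;s\!\int k_xk_{x'}\,dP\le\int\|u-x\|\,\mu_x(du)+\int\|u-x'\|\,\mu_{x'}(du)\le2\epsilon_n .
\]
It suffices to prove (b) along subsequences on which the bounded sequences $\sigma_n(x)$ and $\sigma_n(x')$ converge, say to $\sigma$ and $\sigma'$. By the Lindeberg--Feller theorem \citep[Proposition 2.27]{Vaart1998}, a sum of independent centered vectors, bounded by a constant tending to zero, converges to $\mathcal N(0,\Sigma)$ if its covariance matrix converges to $\Sigma$. Thus $(G_n(x,t),G_n(x',t'))$ converges in law to
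\[
\mathcal N(tf_*(x),\sigma^2)\otimes\mathcal N(t'f_*(x'),\sigma'^2).
\]
Both means are nonzero, so neither factor has an atom at zero, even if its variance vanishes. Now (b) follows from \eqref{eq:sandwich}.
\end{proof}

\subsection{Integration over Covariates and Thresholds}

Let $w_n(x,t)=|F(q(x)+t\delta\mid x)-\tau|/\delta$. Then $w_n(x,t)\le M|t|$ and $w_n(x,t)\to f_*(x)|t|$. Substituting $y=q(x)+t\delta$ in \eqref{eq:excess} gives the first of the identities
\begin{equation}\label{eq:area}
\frac{\mathcal R_\tau(\hat q)-\mathcal R_\tau(q)}{\delta^2}=\iint w_nI_n\,dt\,dP,\qquad
\frac1{\delta^2}\int(\hat q-q)^2dP=\iint2|t|I_n\,dt\,dP .
\end{equation}
The second is immediate from the definition of $I_n$.

\paragraph{1. Distant thresholds.}
By \eqref{eq:quantile}, $\hat q(x)$ lies between the smallest and largest responses. Hence $|\hat q-q|\le D:=\max_i|Y_i|+\sup|q|$, and $D=O_p(n)$ because $\E|Y|<\infty$. On each half-line, $I_n(x,t)$ is nonincreasing in $|t|$ and vanishes for $|t|>D/\delta$. By Lemma~\ref{lem:sign}(a),
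\[
\iint_{|t|>T}|t|I_n\,dt\,dP\le\frac{D^2}{\delta^2}\int\{I_n(x,T)+I_n(x,-T)\}P(dx)=O_p\bigl(n^3\Psi(T)\bigr)=o_p(1),
\]
since $T$ grows like a positive power of $n$. We may therefore restrict both integrals in \eqref{eq:area} to $|t|\le T$. The second then has mean at most $\int2|t|\Psi(t)\,dt<\infty$, which proves $\int(\hat q-q)^2dP=O_p(\delta^2)$. Call the first restricted integral $Q_n$.

\paragraph{2. Mean.}
Both terms in the first limit of Lemma~\ref{lem:sign}(b) are bounded by $\Psi(t)+\Phi(-c_0|t|)$ for $|t|\le T$, and the normal term obeys this bound for all $t$. Dominated convergence and $\int_0^\infty u\Phi(-u)\,du=1/4$ give
\[
\E Q_n=\iint f_*(x)|t|\,\Phi\Bigl(-\frac{|t|f_*(x)}{\sigma_n(x)}\Bigr)dt\,P(dx)+o(1)
=\int\frac{\sigma_n(x)^2}{2f_*(x)}\,P(dx)+o(1).
\]

\paragraph{3. Variance.}
By Fubini's theorem, $\Var Q_n$ is the integral of
\[
w_n(x,t)\,w_n(x',t')\Cov\bigl(I_n(x,t),I_n(x',t')\bigr)\one\{|t|,|t'|\le T\}
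\]
with respect to $dt\,dt'\,P(dx)\,P(dx')$. By Cauchy--Schwarz, the integrand is dominated by the integrable function $M^2|tt'|\sqrt{\Psi(t)\Psi(t')}$. It tends to zero almost everywhere by Lemma~\ref{lem:sign}(b), as $P$ has no atoms. Hence $\Var Q_n\to0$ and $Q_n=\E Q_n+o_p(1)$, which proves the theorem. \qed

\begin{remark}
If $S$ contains every coordinate, a restricted tree has a single leaf and $k_x\equiv1/s$. The covariance bound in Step 3 is then $1/s$. So Lemma~\ref{lem:sign}(b) holds also for $x=x'$, and the proof covers this case.
\end{remark}

\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

This appendix is not used in the proofs of Theorems~\ref{thm:risk} and~\ref{thm:main}.

\subsection{The Bias Bound}

Since $m(1,x)-m(0,x)=\int_0^1\{F(v\mid x)-\tau\}\,dv$, we have
\[
F(y\mid x)=\tau+m(1,x)-m(0,x)+\int_0^1\!\int_v^yf(w\mid x)\,dw\,dv .
\]
Thus $F(y\mid\cdot)$ is Lipschitz, uniformly for $|y|\le\sup|q|$. By \eqref{eq:mu} and \eqref{eq:local},
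\[
b_n=\sup_x\Bigl|\int\{F(q(x)\mid u)-F(q(x)\mid x)\}\,\mu_x(du)\Bigr|=O(\epsilon_n).
\]
For bounded $Y$, the integral $m(\theta,x)=\int\rho_\tau(y-\theta)f(y\mid x)\,dy$ runs over a bounded interval, so it inherits the Lipschitz property of $f$. \qed

\subsection{The Counterexample}

Take $X$ uniform on $[0,1]^{10}$, $\tau=1/2$, $S=\{1\}$, $s\sim n^{0.88}$ and $B=n$. Then $\delta\sim n^{-0.06}$.

\paragraph{1. The forests.}
Halve each node along a uniformly chosen coordinate, down to depth $d=\lfloor0.96\log_2s\rfloor$. Leave a node unsplit if a child would receive less than a fifth of its points from either half-sample. These trees are honest, with balanced splits along random coordinates. Each potential node expects at least $s^{0.04}/2$ points from each half. By Chernoff's bound, an early stop has probability $O(s\exp(-cs^{0.04}))$ for some $c>0$. For both forests, therefore,
\[
\epsilon_n=O(0.95^d)=O(s^{-0.07})=o(\delta).
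\]
The argument below applies equally if the trees are grown further by any honest rule.

\paragraph{2. The distribution.}
Let $g$ be a Lipschitz density supported in $[1,2]$. For $k\ge1$, let $g_k(y)=2^{-k/2}g(2^{-k/2}y)$, and take $a_k$ proportional to $2^{-0.55k}$ with $\sum_ka_k=1/10$. Let $\theta_k(x)=\pm\prod_{j=1}^{10}\sin(2\pi2^kx_j)$, with a separate sign on each dyadic cube of side $2^{-k}$. Define
\[
f(y\mid x)=\tfrac45\Phi'(y)+\sum_ka_k\bigl\{(1+\theta_k(x))g_k(y)+(1-\theta_k(x))g_k(-y)\bigr\}.
\]
Since $\sum_ka_k2^{k/2}<\infty$, this density is bounded and Lipschitz, and $\E|Y|<\infty$. For $|y|\le1$,
\begin{equation}\label{eq:example}
F(y\mid x)=\tfrac45\Phi(y)+\tfrac1{10}-\sum_ka_k\theta_k(x).
\end{equation}
In particular, $F(-1\mid x)<1/3$ and $F(1\mid x)>2/3$. So $|q|<1$, and Assumption~\ref{ass:data} holds for every choice of signs.

Each $\theta_k$ integrates to zero in $x_1$, so $Y$ is independent of $X_{-S}$. The restricted forest thus has zero bias, and $R_{n,-S}=O_p(\delta^2)$ as in the proof of Theorem~\ref{thm:main}. For the full forest, Lemma~\ref{lem:avg}(b) gives $\Prob(|\hat q(x)|>1)\le8e^{-1/(144\delta^2)}$. Together with $D=O_p(n)$, this implies $\int(\hat q-q)^2dP=O_p(1)$. Hence $R_n$ differs from its conditional mean by $O_p(n^{-1/2})$, and
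\begin{equation}\label{eq:reduce}
\hat V_\tau(S)-V_\tau(S)=-\{\mathcal R_\tau(\hat q)-\mathcal R_\tau(q)\}+O_p(\delta^2).
\end{equation}

\paragraph{3. Choice of signs.}
Suppose that the left side of \eqref{eq:reduce} is $O_p(\delta^2)$ for every choice of signs. By \eqref{eq:excess}, the excess risk is at least a positive constant times $\int\min\{(\hat q-q)^2,1\}\,dP$. Along $n=2^{10k-1}$ we have $\delta^2\asymp2^{-1.2k}=o(a_k^2)$. For an independent test point $X$, it follows that
\begin{equation}\label{eq:contra}
\Prob\bigl(|\hat q(X)-q(X)|\ge a_k/2\bigr)\to0 .
\end{equation}
By bounded convergence, this remains true when the signs are independent fair coin flips.

The event $|\theta_k(X)|\ge1/2$ has a probability $\lambda>0$ that does not depend on $k$. Given $X$, its cube of side $2^{-k}$ contains no training point with probability at least $1-n2^{-10k}=1/2$. When both events occur, the sign of $\theta_k$ on that cube is still a fair coin given $X$, the training data, the forest and all other signs. By \eqref{eq:example}, flipping it moves $q(X)$ by at least $a_k$. So the probability in \eqref{eq:contra} is at least $\lambda/4$, a contradiction. Some choice of signs therefore gives the required example. \qed

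\end{document}
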